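# Coresets for logistic regression on i.i.d. cell atlases, for every labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a small weighted subset of cells that preserves the logistic loss of every model. Known bounds for the unregularized loss scale with a complexity measure $\mu$, which is large whenever a model fits well and infinite on separable data. Here, we remove $\mu$ for broad classes of i.i.d. data. Our main result concerns $n$ cells drawn from an arbitrary log-concave distribution in $d$ dimensions. With high probability, *every* assignment of cell types admits a coreset of $\tilde O(d^{3/2}/(p\epsilon^2))$ cells, where $p$ is the frequency of the rarest type. For types of comparable size, this is $\tilde O(d^{3/2}/\epsilon^2)$ cells per type. The coreset is computed by linear programming, and the dependence on $d$ and $p$ is optimal up to logarithms. When the types form separate clusters, their tails are decisive. Polynomial tails of index $\alpha\ge2$ allow $\tilde O(d^{1+\alpha/2}/\epsilon^2)$ cells per type at any separation, and this exponent is also optimal. Two well-separated Gaussian types, in contrast, can force a coreset to keep almost every cell.

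## 1 Introduction

Logistic regression is a standard tool for transferring cell type labels from large reference atlases [1]. Li, Do, Ko and Canzar [2] proposed to train it on a fixed number of cells per type. To justify this, they appeal to coresets and argue that the complexity measure $\mu$ of [3] is close to one for PCA-transformed data with independent rows. They also point out that small $\mu$ is only a sufficient condition. Their work raises a basic question: does independence of the cells give small coresets even when the cell types are easy to tell apart?

The existing theory cannot answer this. Worst-case datasets have no small coresets [3]. The bound $\tilde O(\mu^2d/\epsilon^2)$ of [4] has been improved to $\tilde O(\mu d/\epsilon^2)$ [5], and linear growth in $\mu$ is unavoidable in the worst case [6]. But a model with average loss $\delta$ forces $\mu\ge 1/\delta-1$ (Section 3.1). These bounds therefore deteriorate as annotation becomes more accurate. Other results avoid $\mu$ by bounding or penalizing the coefficients [7, 8, 9, 10], and their sizes grow without bound as that restriction is lifted.

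In this work we show that a log-concave cell population suffices, with no condition on how the labels relate to the features. The labels may be separable, noisy, or chosen after inspecting the data, as they are when cell types come from clustering. The coreset size is polylogarithmic in $n$, where the bounds above can be as large as $n$. We then treat atlases of separate clusters and prove lower bounds for both settings.

Two lines of work are closest to ours. In active learning it is known that accurate halfspaces under a log-concave distribution disagree mainly near their boundaries [11, 12]. That theory concerns classification error, whereas we must preserve an unbounded loss for all models, with intercepts and rare classes. In stochastic geometry, Kabluchko [13] obtained the exponents $3/2$ and $1+\alpha/2$ for the expected face numbers of certain rotation-invariant Poisson polytopes. Our lower bounds are finite-sample versions of that phenomenon. The upper bounds show that the same exponents govern the entire loss function, without rotation invariance.

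## 2 Methods

We first state the main result for log-concave populations (Theorem 1) and then its counterpart for separate clusters (Theorem 2). Section 2.2 describes the sampling schemes. Complete proofs are in the Supplementary Sections.

### 2.1 Small coresets for i.i.d. single-cell data

**Problem Setting** The cells are $x_1,\dots,x_n\in\mathbb R^d$, with labels $y_i\in\{\pm1\}$. A model is an affine function $f(x)=\langle\beta,x\rangle+\beta_0$, and we write $f_i=f(x_i)$. For weights $w\in\mathbb R_{\ge0}^n$, let

$$\mathcal L_w(f)=\sum_i w_i\ln\big(1+e^{-y_if_i}\big).$$

We omit $w$ when all weights are one. We call $w$ an *$\epsilon$-coreset* if $|\mathcal L_w(f)-\mathcal L(f)|\le\epsilon\mathcal L(f)$ for every $f$. Its size is the number of nonzero weights. The guarantee survives any nonnegative penalty and any subsequent linear projection of the features. As in [2], $K$ cell types give $K$ one-versus-rest problems.

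Throughout, $\epsilon\in(0,1)$, $d\le n$, and $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-C/n$. We write $t^\pm=\max(\pm t,0)$.

**Theorem 1 (Main).** *Let $x_1,\dots,x_n$ be i.i.d. from any log-concave density on $\mathbb R^d$. With high probability, the following holds simultaneously for every $\epsilon$, every $p$, and every partition of the cells into $K\ge2$ types of at least $pn$ cells each.*

*The construction of Section 2.2 returns, with high probability, a single weight vector of size*

$$\tilde O\Big(\frac{d^{3/2}}{p\,\epsilon^2}\Big)$$

*that is an $\epsilon$-coreset for all $K$ one-versus-rest problems. It uses only the data and solves $O(Kn)$ linear programs.*

**Proof Outline for Theorem 1** There are three stages.

(1) We pass to the rectified loss, defined by $\ell_i(f)=(-y_if_i)^+$ and $R_w(f)=\sum_iw_i\ell_i(f)$. The intercept makes this reduction exact.

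**Lemma 1.** *$w$ is an $\epsilon$-coreset if and only if $|R_w(f)-R(f)|\le\epsilon R(f)$ for every $f$.*

(2) Sensitivity sampling [14] bounds the share of the loss that one cell can carry. We bound the share that $d$ cells can carry *for the same model*, which saves a factor $\sqrt d$ here.

**Lemma 2.** *Let $\pi_i\in[1/n,1]$. Suppose that every $f$ and every set $I$ of at most $d$ cells with $\pi_i<1$ satisfy*

$$\sum_{i\in I}\frac{\ell_i(f)}{\pi_i}\le\frac{c\,\epsilon^2}{\log^2n}\,R(f).\tag{1}$$

*Keep each cell independently with probability $\pi_i$, and give it weight $1/\pi_i$. The result is an $\epsilon$-coreset with probability at least $1-n^{-2}$.*

(3) We verify (1). Inaccurate models have a large loss, and no cell carries much of it. Accurate models are close to multiples of a single pilot model. If the relative deviation is $\theta$, a cell at distance $t$ from the pilot's boundary gains a loss of roughly $\theta^2/t$ at most, while the total loss scales as $\theta^2$. The factor $\theta^2$ cancels, so the accuracy of the classifier drops out. Summing $1/t$ over the cells costs a logarithm.

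**Separated Cell Types** A mixture of distant clusters is not log-concave. For such atlases we use a condition on each type.

**Definition 1.** *Let $\alpha\ge2$ and $D\ge1$. A distribution is $(\alpha,D)$-heavy if, after a translation, a sample $X$ satisfies*

$$P\big(|\langle\beta,X\rangle|\ge1/\lambda\big)\le D\lambda^\alpha\,P\big(\langle\beta,X\rangle\ge1\big)\qquad\text{for all }\beta\in\mathbb R^d,\ \lambda\ge1 .$$

The condition involves only one-dimensional projections. Every multivariate Student distribution with $\alpha$ degrees of freedom satisfies it, with $D$ depending only on $\alpha$.

**Theorem 2.** *Suppose that the cells of each type are i.i.d. from an $(\alpha,D)$-heavy distribution, which may differ between types. Sampling each type separately as in Section 2.2 keeps, in expectation, at most*

$$C_\alpha D\,d^{1+\alpha/2}\epsilon^{-2}\log^4n$$

*cells per type. With high probability, the result is an $\epsilon$-coreset for every assignment of labels $\pm1$ to the types.*

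**Proof Outline for Theorem 2** A cell can carry a large share of the loss only if it lies in a halfspace containing few cells. We control all such halfspaces through $2d$ of them, and deduce that the union of all halfspaces of probability below $\tau$ has probability $\tilde O(Dd^{\alpha/2})\,\tau$.

### 2.2 Coreset construction

**Rank Sampling (Theorem 1)** Consider one binary problem. Let $M$ be the smaller class, give it the label $+1$, and put $N=|M|$. Define

$$T(h)=\sum_{i=1}^n h_i^++\sum_{i\in M}h_i^- .$$

Compute the following by linear programming over affine functions.

- A *pilot* $u$ that minimizes $R(u)$ subject to $\sum_{i\in M}u_i=N$.
- The score $\zeta_i=\max\{h_i:T(h)\le N\}$ for each cell.
- The score $\xi_i=\max\{-h_i:T(h)\le N\}$ for $i\in M$. Set $\xi_i=0$ for $i\notin M$.

Let $r_i\in\{1,\dots,n\}$ be the rank of $|u_i|$ in increasing order, with ties broken arbitrarily. For $m=Cd\epsilon^{-2}\log^6n$, set

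$$\pi_i=\min\Big\{1,\ m\Big(\frac{1+\zeta_i}{\min(r_i,N)}+\frac{\xi_i}{N}+\frac{\ell_i(u)}{R(u)}\Big)\Big\}.\tag{2}$$

The last term is omitted if $R(u)=0$. For $K$ types, take the largest of the $K$ values of $\pi_i$ and sample as in Lemma 2.

The pilot program is a variant of the linear program for $\mu$ in [15]. Pilot-based sampling also underlies local case-control sampling [16].

**Sampling Within Types (Theorem 2)** Here we use ordinary sensitivity sampling [14]. For a cell $i$ of type $J$, solve the linear program $\sigma_i=\max\{f_i:\sum_{j\in J}f_j^+\le1\}$. Set $\pi_i=\min(1,m\sigma_i)$, now with $m=Cd\epsilon^{-2}\log^2n$.

## 3 Results

We now compare these guarantees with those based on $\mu$ and with the best that any coreset can achieve.

### 3.1 The complexity measure μ is large on informative data

Following [3], let $\mu=\sup_f\sum_i(y_if_i)^+/\sum_i(y_if_i)^-$. Let $H$ denote the binary entropy in nats. The following elementary bound holds with or without an intercept, provided $\mu$ refers to the same class of models.

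**Proposition 1.** *Every model satisfies $\mathcal L(f)\ge nH\big(1/(1+\mu)\big)$.*

*Proof.* Assume $\mu<\infty$. For all $t$ and all $r\in[0,1]$, convex duality gives $\ln(1+e^{-t})\ge H(r)-rt$. Apply this to $t=y_if_i$, with $r=1/(1+\mu)$ if $t\ge0$ and $r=\mu/(1+\mu)$ otherwise. By the definition of $\mu$, the terms $-rt$ have a nonnegative sum. ∎

For example, $\mu\le1.13$, the range of the averages reported in [2], would force every model in the class to incur over 99.7% of the loss of the constant prediction $1/2$. Since $H(r)\ge r$ for $r\le1/2$, an average loss of $\delta$ implies $\mu\ge1/\delta-1$. The bound of [5] is then at least of order $d/(\delta\epsilon^2)$. Theorems 1 and 2 do not depend on $\delta$.

### 3.2 The coreset sizes are optimal

**Theorem 3.** *Let $d\ge C\log n$. In each case below, with high probability, every $\epsilon$-coreset with $\epsilon<1$ has at least the stated size.*

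*(a) Standard Gaussian cells, labeled by the sign of the first coordinate, with $n\ge d^{3/2}$: size $c\,d^{3/2}/\sqrt{\log n}$.*

*(b) Standard Gaussian cells, labeled by whether the first coordinate exceeds its upper $p$-quantile, where $1/n\le p\le1/2$, $d\ge C\log^3n$ and $n\le c\,d^{3/2}/(p\log^{3/2}n)$: size $n-d$.*

*(c) A single standard Student type with $\alpha$ degrees of freedom, with $n\ge d^{1+\alpha/2}$: size $c\,d^{1+\alpha/2}/\log^{\alpha/2}n$. Here the constants depend on $\alpha$.*

*(d) Two types $\mathcal N(0,I)$ and $\mathcal N(\Delta e_1,I)$, with $\Delta\ge C\sqrt{\log n}$: size $n-d$.*

Taking $n$ at the upper limit in (b) shows that the factor $d^{3/2}/p$ in Theorem 1 is optimal up to logarithms. Part (c) does the same for the exponent in Theorem 2. Part (d) shows that Theorem 1 cannot be extended to mixtures of log-concave types, so independence alone is not enough.

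### 3.3 Uniform sampling does not suffice

The proof of (a) exhibits many specific cells that every coreset must contain. A uniform sample of even half of each type misses one of them with high probability. A constant number of cells per type, up to logarithms, thus preserves the loss in this example, but the cells have to be chosen non-uniformly. This is compatible with the good predictive accuracy of uniform sampling in [2], which is a weaker requirement.

## 4 Conclusion

We proved that every labeling of a log-concave sample has a logistic regression coreset of size $\tilde O(d^{3/2}/(p\epsilon^2))$, and that heavy-tailed types can be summarized one at a time at any separation. Neither result needs regularization or a bound on $\mu$. They give a rigorous form to the idea of a constant number of cells per type, in the regime where types can be predicted well.

The results are theoretical. The construction solves linear programs on the full data, so it provides a reusable summary of an atlas and does not speed up a single fit. Its logarithmic factor, at most $\log^{10}n$, is not optimized, and we have not shown that $\epsilon^{-2}$ is necessary. Theorem 1 applies with $d$ equal to the number of principal components when the projection is computed on independent cells. A near-linear-time construction and a softmax analogue of Theorem 1 remain open.

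## Supplementary Section 1: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** As $t\to\infty$, we have $\mathcal L_w(tf)/t\to R_w(f)$. This gives the "only if" direction, as in [15].

Conversely, let $Z$ have the standard logistic distribution. Then $\mathbb E(Z-t)^+=\int_t^\infty(1+e^s)^{-1}ds=\ln(1+e^{-t})$. Since $Z$ is symmetric, $\mathcal L_w(f)=\mathbb E\,R_w(f+Z)$. Each $f+Z$ is affine, so the guarantee passes to the expectation. ∎

**Proof of Lemma 2.** Cells with $\pi_i=1$ cause no error. Split the others into $O(\log n)$ groups, each with a common label and with all $\pi_i$ in one interval $[\pi,2\pi)$.

Halfspaces cut out at most $n^{Cd}$ subsets $Q$ of a group $G$. The sampled weight $w(Q)$ has mean $|Q|$, variance at most $|Q|/\pi$, and summands at most $1/\pi$. Put $t=Cd\log n$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$, all these sets in all groups satisfy

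$$\big|w(Q)-|Q|\big|\le\sqrt{2t|Q|/\pi}+\frac t\pi\le\frac\epsilon2|Q|+\frac{2t}{\epsilon\pi}.$$

The left side is also at most $|Q|/\pi$. Hence

$$\big|w(Q)-|Q|\big|\le\frac\epsilon2|Q|+\frac{C\log n}{\epsilon\pi}\min(|Q|,d).$$

Apply this to $Q_s=\{i\in G:\ell_i(f)>s\}$ and integrate over $s>0$. The integral of $\min(|Q_s|,d)$ is the sum of the $d$ largest losses in $G$. By (1), the error in $G$ is at most $\frac\epsilon2\sum_{i\in G}\ell_i(f)+2Cc\,\epsilon R(f)/\log n$. Summing over the groups proves the lemma for small $c$, by Lemma 1. ∎

## Supplementary Section 2: Properties of log-concave samples

The construction is affine invariant, so we may assume that the distribution $P$ is isotropic. For affine $h$, let $\|h\|$ be its $L^2(P)$ norm. We use three standard facts [17].

- Integrating out variables preserves log-concavity (Prékopa's theorem). In particular, linear images of $P$ and the tail functions $t\mapsto P(h>t)$ are log-concave.
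- An isotropic log-concave density on $\mathbb R^k$ is at most $(256\sqrt k)^k$.
- An isotropic log-concave $X\in\mathbb R^k$ satisfies $P(\|X\|_2>t\sqrt k)\le e^{1-t}$. Consequently, $P(|h|>Ct\|h\|)\le e^{-t}$ for $t\ge1$.

With high probability, the following two properties hold.

**(E1)** For all $h$ and $i$, $|h_i|\le C\sqrt d\,\log n\,\|h\|$.

**(E2)** For every intersection $Q$ of at most two open or closed halfspaces,
$$\big|\#\{i:x_i\in Q\}-nP(Q)\big|\le0.01\,nP(Q)+Cd\log n.$$

Property (E1) follows from the third fact. Property (E2) is the relative deviation bound for classes of VC dimension $O(d)$ [18]. It holds for every distribution with probability at least $1-n^{-2}$.

All high-probability events in this section depend on the rows alone. This is why Theorem 1 holds for every labeling.

**Lemma 3 (Upper tails).** *With high probability, the following holds for all $\rho\ge(d\log n)/n$. Suppose that an affine $h$ satisfies*

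$$P(h>0)\le100\rho\qquad\text{and}\qquad P(-1\le h\le0)\ge\rho/100 .$$

*Then $\|h\|\le Cn^{3/2}$, and $P(h>t)\le e^{-ct}$ for $t\ge0$. Moreover,*

$$\sum_{i\in I}h_i^+\le C(d+|I|)\log n\ \text{ for every }I,\qquad\sum_{i=1}^nh_i^+\le C\rho n\log n .$$

*Proof.* We have $P(h>0)\le(1-c)P(h\ge-1)$, so log-concavity gives the tail bound.

If $h$ has standard deviation $\sigma>0$, its density is at most $256/\sigma$. Hence $\sigma\le C/\rho\le Cn$. Chebyshev's inequality gives $|\mathbb Eh|\le1+10\sigma/\sqrt\rho$, and the norm bound follows.

Thus $ch$ belongs to the fixed class

$$\mathcal T=\{g:\|g\|\le n^2,\ P(g>t)\le e^{-t}\text{ for all }t\ge0\}.$$

Take an $n^{-2}$-net of $\mathcal T$ inside $\mathcal T$, of size at most $n^{Cd}$. Each net element satisfies $\mathbb E\exp\big(\frac12(g-2\log n)^+\big)\le1+n^{-2}$. By Markov's inequality and a union bound, with high probability every net element has $\sum_i(g_i-2\log n)^+\le Cd\log n$.

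By (E1), rounding to the net changes each value by at most one. This proves the bound for $I$. For the last bound take $I=\{i:h_i>0\}$, which has at most $C\rho n$ elements by (E2). ∎

**Lemma 4 (Scores).** *With high probability, for every $M$ with $Cd\log n\le N\le n/2$, all but $Cd\log n$ cells have $\zeta_i\le C\sqrt d\log^{5/2}n$. Moreover, $\sum_i\xi_i\le CN\sqrt d\log^{5/2}n$.*

*Proof.* Let $\mathcal K=\{h:T(h)\le N\}$ and $\rho=N/n$. For $h\in\mathcal K$, at least $N/2$ cells have $|h_i|\le2$, and at most $N/2$ have $h_i>2$. By (E2), Lemma 3 applies to $(h-2)/4$. Therefore

$$\|h\|\le n^2\qquad\text{and}\qquad P(h>Ct)\le e^{-t}\quad(t\ge1).\tag{3}$$

We show that $\mathcal K$ is close to a subspace of logarithmic dimension. Let $k=\lceil2\log_2n\rceil$ and $W=4096e\sqrt k$. Fix an $n^{-2}$-net $\mathcal N$ of $\{\|h\|\le n^2\}$, of size at most $n^{Cd}$. We define two families of regions, neither depending on the data.

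*First family.* Call $(h^1,\dots,h^k)\in\mathcal N^k$ *spread* if each $h^j$ has distance greater than $W$ from $\operatorname{span}(1,h^1,\dots,h^{j-1})$. The covariance determinant of a spread tuple exceeds $W^{2k}$, so its joint density is at most $(256\sqrt k/W)^k$. The $\ell_1$ ball of radius $4k$ in $\mathbb R^k$ has volume at most $(8e)^k$. Hence the region $\{\sum_j|h^j|\le4k\}$ has probability at most $2^{-k}\le n^{-2}$.

*Second family.* Let $V$ be spanned by $1$ and fewer than $k$ elements of $\mathcal N$. With $B=CW$, put

$$\mathcal V=\{g\in V:\|g\|\le n^2,\ P(g>Bt)\le2e^{-t}\text{ for all }t\ge1\}.$$

Fix an $n^{-2}$-net inside $\mathcal V$, of size at most $n^{Ck}$. Let $Z_V$ be the region where some element of this net exceeds $C'Bk\log n$. For a large constant $C'$, we have $P(Z_V)\le n^{-2}$.

There are at most $n^{Cdk}$ regions in all. Each contains $j$ or more cells with probability at most $n^{-j}$. So with high probability, every region contains at most $Cdk$ cells.

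Now fix $M$. Among the points of $\mathcal N$ within $n^{-2}$ of $\mathcal K$, greedily choose $h^1,h^2,\dots$, each at distance greater than $W$ from the span of $1$ and its predecessors. By (E1), each has $\sum_{i\in M}|h^j_i|\le2N$. If $k$ functions were chosen, half of $M$ would lie in a region of the first family, which contradicts the lower bound on $N$. The process therefore stops with a space $V$ as in the second family, and all of $\mathcal K$ is within $W+1$ of $V$.

Write $h\in\mathcal K$ as $h'+h''$, where $h'$ is its orthogonal projection onto $V$. Then $\|h''\|\le W+1$, and (E1) gives $|h''_i|\le b:=CW\sqrt d\log n$. By (3) and the tail bound for $h''$, we have $h'\in\mathcal V$. Every cell outside $Z_V$ thus satisfies $h_i\le C'Bk\log n+1+b$. This bounds $\zeta_i$.

Finally, restrict $V$ to $M$ and equip it with the $\ell_1$ norm. By Auerbach's lemma, it has a basis of unit vectors $e^j$ in which the coefficients of any element are bounded by its norm. Put $\omega_i=\sum_j|e^j_i|$, so that $\sum_{i\in M}\omega_i\le k$. Since $\sum_{i\in M}|h'_i|\le(1+b)N$, we obtain $\xi_i\le\omega_i(1+b)N+b$. Summing over $M$ completes the proof. ∎

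## Supplementary Section 3: Proof of Theorem 1

Assume the events of Supplementary Section 2 and fix one binary problem. If $N\le m$, then (2) keeps all cells, and $n\le m/p$ is within the claimed size. So assume $N>m$, and put $\rho=N/n\le1/2$. We will use the identity

$$R(f)=\sum_{i=1}^nf_i^+-\sum_{i\in M}f_i.\tag{4}$$

Let $\theta_0=c_1/\log^2n$. The small constant $c_1$ is chosen after the constants in Lemmas 5–8, and the constant in $m$ is chosen last. For $d/N\le\theta\le\theta_0$, call $f$ *$\theta$-accurate* if

$$\sum_{i\in M}f_i=N\qquad\text{and}\qquad R(f)\le\theta^2N.$$

If some $f$ is $\theta$-accurate, then so is the pilot $u$.

**Lemma 5 (Few errors).** *If $f$ is $\theta$-accurate, then at most $C\theta N\log n$ cells have $y_if_i\le0$, and $0.8\rho\le P(f>0)\le1.2\rho$.*

*Proof.* At most $\theta N$ cells have $\ell_i(f)>\theta$. So at least $(1-\theta)N$ cells have $f_i\ge-\theta$, and at most $(1+\theta)N$ have $f_i>\theta$. By (E2),

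$$P(f\ge-\theta)\ge0.9\rho,\qquad P(f>\theta)\le1.1\rho.\tag{5}$$

Write $P(|f|\le\theta)=\delta\rho$. Let $s=c_2/\log n$ for a small constant $c_2$. We may assume $s\ge100\theta$.

Suppose that $\delta\ge10\theta/s$. The tail of $f$ drops by a factor of at least $1+\delta/1.1$ between $-\theta$ and $\theta$. Log-concavity and Bernoulli's inequality then give

$$P(f>s)\le1.1\rho\,(1+\delta/1.1)^{-s/(3\theta)}\le0.3\rho .$$

Hence $P(|f|\le s)\ge0.6\rho$, and Lemma 3 applies to $(f-s)/(2s)$. It yields

$$N=\sum_{i\in M}f_i\le sN+\sum_i(f_i-s)^+\le CsN\log n,$$

which is false for small $c_2$.

Thus $\delta<10\theta/s\le0.1$. Together with (5), this bounds $P(f>0)$. By (E2) and $\theta N\ge d$, at most $C\theta N\log n$ cells have $|f_i|\le\theta$. Every other cell with $y_if_i\le0$ has $\ell_i(f)>\theta$. ∎

For the next three lemmas, let $f$, and hence $u$, be $\theta$-accurate. Put $q=\min\{P(u>0),P(u<0)\}$, which lies in $[0.8\rho,1.2\rho]$ by Lemma 5. Choose $\kappa>0$ so that the density $\varphi$ of $v=\kappa u$ satisfies $\varphi(0)=q$.

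**Lemma 6 (The pilot).** *We have $\varphi(t)\le qe^{|t|}$ for all $t$, and $\varphi(t)\ge q/e$ for $|t|\le1/2$. Moreover, $\kappa\ge c$, and every cell with $\pi_i<1$ satisfies $\min(r_i,N)\le CN|v_i|$.*

*Proof.* Suppose that $\varphi(t)>qe^t$ for some $t>0$. By log-concavity, $\varphi(s)<qe^s$ for all $s<0$, so $P(v<0)<q$. This contradicts the definition of $q$.

Suppose that $\varphi(1/2)<q/e$. Then $\varphi(t)\le qe^{-2t}$ for $t\ge1/2$, so $P(v>0)\le q(\sqrt e-1)+q/(2e)<q$, again a contradiction. Negative arguments are symmetric, and log-concavity extends the lower bound to $[-1/2,1/2]$.

By (E2), at least $cN$ cells have $v_i\ge1/4$. By (4), $\sum_iu_i^+\le2N$. Therefore $\kappa\ge c$.

The last claim is trivial if $|v_i|>1$. Otherwise, (E2) and the upper bound on $\varphi$ give $r_i\le CN|v_i|+Cd\log n$. Since $\pi_i<1$ implies $r_i>m$, the last term can be absorbed. ∎

The next lemma turns agreement in sign into agreement in value. Let $\eta=C_3\theta\log n$ for a large constant $C_3$. For small $c_1$ we have $\eta\le1/8$.

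**Lemma 7 (Accurate models are nearly proportional).** *There is $a>0$ such that $g=f-av$ satisfies*

$$P\big(v\le-\eta\ \text{ and }\ |g|>4a\eta(1+|v|)\big)\le q/50.$$

*Proof.* Define

$$\psi_+(t,s)=\varphi(t)\,P(f\ge s\mid v=t),\qquad\psi_-(t,s)=\varphi(t)\,P(f\le s\mid v=t),$$

by integrating the density of $P$ over the hyperplane $\{v=t\}$. By Prékopa's theorem, both functions are log-concave in $(t,s)$.

Let $a/2$ be a median of $f$ given $v=1/2$. By Lemma 6, $\psi_\pm(1/2,a/2)\ge q/(2e)$.

Every cell with $f_iv_i\le0$ has $y_if_i\le0$ or $y_iu_i\le0$. Lemma 5 and (E2) give $P(fv\le0)\le C\theta\rho\log n\le\eta q/100$ for large $C_3$. Averaging over $t$, we find $t_+\in[-\eta,0]$ and $t_-\in[0,\eta]$ with $\psi_\pm(t_\pm,0)\le q/100$.

The line through $(t_\pm,0)$ and $(1/2,a/2)$ is

$$\gamma_\pm(t)=at+a(2t-1)\frac{t_\pm}{1-2t_\pm}.$$

Along this line, $\psi_\pm$ drops by a factor greater than $e$ between $t=1/2$ and $t=t_\pm$, an interval of length less than one. By log-concavity,

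$$\psi_\pm(t,\gamma_\pm(t))\le\frac q{100}\,e^{t-t_\pm}\qquad(t\le t_\pm).$$

Integrate both bounds over $t\le-\eta$. Outside a set of probability $q/50$, every point with $v\le-\eta$ satisfies

$$\gamma_-(v)<f<\gamma_+(v).$$

Such points exist, because $P(-1/2\le v\le-1/4)\ge q/(4e)>q/50$. For $t<0$, the difference $\gamma_+(t)-\gamma_-(t)$ is $a$ times a nonnegative number, so $a>0$. Finally, $|\gamma_\pm(t)-at|\le4a\eta(1+|t|)$. ∎

**Lemma 8 (The loss of each cell).** *There are numbers $z_i$ with $1\le z_i\le C(1+\zeta_i)\log n$ and $\sum_{i\in I}z_i\le Cd\log n$ whenever $|I|\le d$, such that*

$$\ell_i(f)\le4\ell_i(u)+C\big(4\eta z_i-|v_i|/2\big)^+\qquad\text{for every }i.\tag{6}$$

*Proof.* Define the affine functions

$$h=v-1+\frac g{4a\eta},\qquad\bar h=v-1-\frac g{4a\eta}.$$

Outside the exceptional set of Lemma 7, both are nonpositive where $v\le-\eta$, and both lie in $[-3,0]$ where $-1/2\le v\le-1/4$. Hence

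$$P(h>0)\le P(v>-\eta)+\frac q{50}\le3\rho,\qquad P(-3\le h\le0)\ge\frac q{4e}-\frac q{50}\ge\frac\rho{100},$$

and likewise for $\bar h$. So Lemma 3 applies to $h/3$ and $\bar h/3$.

Put $z_i=1+\max(h_i,\bar h_i)^+$. Lemma 3 gives the bound on $\sum_{i\in I}z_i$. It also bounds $\sum_ih_i^+$ and $\sum_i\bar h_i^+$ by $CN\log n$. Since $\sum_{i\in M}(h_i+\bar h_i)=2(\kappa-1)N\ge-2N$, it follows that

$$\Big|\sum_{i\in M}h_i\Big|\le CN\log n,\qquad\Big|\sum_{i\in M}\bar h_i\Big|\le CN\log n.\tag{7}$$

Therefore $T(h)$ and $T(\bar h)$ are at most $CN\log n$. The definition of $\zeta_i$ now gives $z_i\le C(1+\zeta_i)\log n$.

Next, sum $f=av+2a\eta(h-\bar h)$ over $M$. By (7), $1\ge a(\kappa-C\eta\log n)$. Since $\kappa\ge c$ and $\eta\log n\le C_3c_1$ is small, we obtain $a\kappa\le2$ and $a\le C$.

By the definition of $z_i$,

$$|g_i|\le4a\eta(z_i+|v_i|)\le4a\eta z_i+a|v_i|/2.$$

Using $-y_iv_i=2\ell_i(v)-|v_i|$, we conclude that

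$$-y_if_i\le2a\kappa\,\ell_i(u)+a\big(4\eta z_i-|v_i|/2\big).$$

This implies (6). ∎

**Verification of (1).** Fix any affine $f$ and a set $I$ of at most $d$ cells with $\pi_i<1$. We show that

$$\sum_{i\in I}\frac{\ell_i(f)}{\pi_i}\le\frac{Cd\log^4n}{m}\,R(f),\tag{8}$$

which gives (1) by the choice of $m$.

*Case 1: $\sum_{i\in M}f_i\le R(f)/\theta_0^2$.* By (4),

$$T(f)\le2R(f)+\sum_{i\in M}f_i\le3R(f)/\theta_0^2.$$

By the definition of the scores, $\ell_i(f)\le(\zeta_i+\xi_i)T(f)/N$. For $i\in I$ we have $\pi_i\ge m(\zeta_i+\xi_i)/N$. So $\ell_i(f)/\pi_i\le T(f)/m$, and (8) follows.

*Case 2: $\sum_{i\in M}f_i>R(f)/\theta_0^2$.* Rescale $f$ so that $\sum_{i\in M}f_i=N$. Then $f$ is $\theta$-accurate for

$$\theta=\max\big\{\sqrt{R(f)/N},\ d/N\big\}\le\theta_0.$$

Apply (6). By (2), its first term contributes at most $4dR(u)/m\le4dR(f)/m$ to (8). For the second term, (2) and Lemmas 6 and 8 give

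$$\frac{z_i}{|v_i|}\le\frac{C\pi_iN\log n}{m}\qquad(i\in I).\tag{9}$$

If $\theta=d/N$, then (9) gives $4\eta z_i/|v_i|\le Cd\log^2n/m\le1/2$, so the second term vanishes.

Otherwise $\theta^2N=R(f)$. Using $(s-t)^+\le s^2/(4t)$ for $t>0$, followed by (9), we obtain

$$\sum_{i\in I}\frac{(4\eta z_i-|v_i|/2)^+}{\pi_i}\le8\eta^2\sum_{i\in I}\frac{z_i^2}{\pi_i|v_i|}\le\frac{C\eta^2N\log n}{m}\sum_{i\in I}z_i\le\frac{Cd\log^4n}{m}\,\theta^2N.$$

This proves (8).

**All types at once.** Increasing the $\pi_i$ preserves (1). Lemma 2 and a union bound over $K\le n$ problems therefore show that the joint sample is an $\epsilon$-coreset for all of them with high probability.

It remains to bound the size. Every problem has $N\ge pn$, so

$$\frac1{\min(r_i,N)}\le\frac1{r_i}+\frac1{pn}.$$

The last term is common to all problems and is counted once when we take the maximum. Also, $\sum_i1/r_i\le1+\log n$ and $\sum_i\ell_i(u)/R(u)\le1$. Counting each exceptional cell of Lemma 4 as one, we get

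$$\sum_i\pi_i\le CKd\log n+Cm\sqrt d\,\log^{5/2}n\,\Big(K\log n+\frac1p\Big)\le\frac{Cd^{3/2}\log^{10}n}{p\,\epsilon^2},$$

because $K\le1/p$. By a Chernoff bound, with high probability the sample has at most $2\sum_i\pi_i+C\log n$ cells. ∎

## Supplementary Section 4: Proof of Theorem 2

**Accuracy.** Fix a type with $n'\le n$ cells. Constant models show that $\sigma_i\ge1/n'$. If the whole type has one label, then $\ell_i(f)/\pi_i\le R(f)/m$ whenever $\pi_i<1$, where $R$ is the loss within the type. So Lemma 2 applies, as its proof uses $n$ only as an upper bound on the number of cells.

Replacing $f$ by $-f$ shows that the same weights serve both labels. A union bound over the types and summation of their losses give the coreset guarantee.

**Depth.** Translate the distribution of the type as in Definition 1. The Tukey depth of a point is

$$\operatorname{dep}(x)=\inf_\beta P\big(\langle\beta,X\rangle\ge\langle\beta,x\rangle\big).$$

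We claim that for all $\tau>0$,

$$P(\operatorname{dep}(X)<\tau)\le\Gamma\tau,\qquad\Gamma=C_\alpha Dd^{\alpha/2}\log(2d).\tag{10}$$

We may assume $\tau\le1/D$. Taking $\lambda=1$ in Definition 1 and scaling $\beta$ to infinity shows that $P(\langle\beta,X\rangle\ge0)\ge1/D$ for every $\beta$. A point $x$ of depth below $\tau$ therefore has $\langle\beta,x\rangle=1$ for some $\beta$ in

$$\mathcal B=\{\beta:P(\langle\beta,X\rangle\ge1)<\tau\}.$$

Such points lie in the union of the open halfspaces $\{\langle\beta,x\rangle>1/2\}$, $\beta\in\mathcal B$. This union equals a countable subunion, so it suffices to bound its probability over a finite set $F\subset\mathcal B$.

We use the volumetric spanner argument of [19]. Choose $\beta_1,\dots,\beta_{2d}\in F$, with repetition allowed, to maximize the determinant of $G=\sum_j\beta_j\beta_j^\top$ on the span of $F$.

Adding any $\beta\in F$ multiplies the determinant by $1+\beta^\top G^{-1}\beta$. One of the resulting $2d+1$ vectors has leverage at most $d/(2d+1)$, and removing it multiplies the determinant by more than $1/2$. By maximality, $\beta^\top G^{-1}\beta\le1$. Hence

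$$\langle\beta,x\rangle^2\le\sum_j\langle\beta_j,x\rangle^2\qquad(\beta\in F,\ x\in\mathbb R^d).$$

Let $t_j=\min(|\langle\beta_j,X\rangle|,1)$ if $|\langle\beta_j,X\rangle|\ge1/(4\sqrt d)$, and $t_j=0$ otherwise. If $\langle\beta,X\rangle>1/2$ for some $\beta\in F$, then $\sum_jt_j^2\ge1/8$. By Hölder's inequality, this implies

$$\sum_jt_j^\alpha\ge8^{-\alpha/2}(2d)^{1-\alpha/2}.$$

On the other hand, Definition 1 gives $P(|\langle\beta_j,X\rangle|\ge2^{-l})\le D2^{l\alpha}\tau$ for $l\ge0$. Summing over $O(\log(2d))$ dyadic ranges yields $\mathbb E\,t_j^\alpha\le C_\alpha D\tau\log(2d)$. Markov's inequality proves (10).

**Size.** If $f_i>0$, then $\sum_jf_j^+\ge f_i\cdot\#\{j:f_j\ge f_i\}$, where $j$ ranges over the type. By the relative deviation bound (E2), with probability at least $1-n^{-2}$, this count is at least $n'\operatorname{dep}(x_i)/2$ for all $f$ and all cells with $n'\operatorname{dep}(x_i)\ge m$. On that event, every cell of the type satisfies

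$$\pi_i\le\min\Big\{1,\frac{2m}{n'\operatorname{dep}(x_i)}\Big\}.$$

By (10),

$$\mathbb E\sum_i\pi_i\le1+n'\int_0^1\min\Big\{1,\frac{2m\Gamma}{n't}\Big\}\,dt\le2+2m\Gamma\log n.$$

This is the claimed size. ∎

## Supplementary Section 5: Proof of Theorem 3

Call cell $i$ *isolated* if some $f$ has $\ell_i(f)>0$ and $\ell_j(f)=0$ for all $j\ne i$. By Lemma 1, every $\epsilon$-coreset with $\epsilon<1$ contains every isolated cell. This is the obstruction used for worst-case data in [7, 9].

**Lemma 9.** *Let $d\ge C\log n$ and $k=\lfloor d/2\rfloor$. Fix $0<b_1\le\dots\le b_n$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^{d-1}$. With high probability, for every $i>k$ with $b_i\le\frac1{48}b_k\sqrt{d/\log n}$, there is $\beta$ such that*

$$\langle\beta,g_i\rangle>b_i\qquad\text{and}\qquad\langle\beta,g_j\rangle<b_j\quad(j\ne i).$$

*Proof.* Let $e$ be the unit vector along the projection of $g_i$ onto the orthogonal complement of $g_1,\dots,g_k$. This complement has dimension at least $d/3$, and $e$ is independent of each $g_j$ with $j>k$ and $j\ne i$.

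Gaussian tail bounds and a union bound show that, with high probability, $\langle e,g_i\rangle\ge\sqrt d/4$ and $|\langle e,g_j\rangle|\le3\sqrt{\log n}$ for all such $i$ and $j$. Take $\beta=b_ke/(6\sqrt{\log n})$. ∎

In (a), (b) and (d), write $x_i=(t_i,x_i')$. The labels are $y_i=\operatorname{sign}(t_i-t_0)$ for a threshold $t_0$. In (d), this holds with high probability for $t_0=\Delta/2$.

Condition on the $t_i$. Put $b_i=|t_i-t_0|$ and $g_i=y_ix_i'$, and order the cells by $b_i$. The model $f(t,x')=t-t_0-\langle\beta,x'\rangle$ has $y_jf_j=b_j-\langle\beta,g_j\rangle$. So every cell covered by Lemma 9 is isolated. It remains to count these cells. The estimates below hold with high probability by Chernoff and Gaussian tail bounds.

(a) We have $b_k\ge cd/n$. Since $n\ge d^{3/2}$, at least $c\,d^{3/2}/\sqrt{\log n}$ cells lie below the threshold of Lemma 9. Discarding the first $k$ removes at most half of them.

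(b) Here $0\le t_0\le C\sqrt{\log n}$. By the Mills ratio bound, the Gaussian density within $1/(1+t_0)$ of $t_0$ is at most $Cp(1+t_0)$. Therefore

$$b_k\ge\frac{c\,\min\{1,\ d/(pn)\}}{\sqrt{\log n}},\qquad b_n\le C\sqrt{\log n}.$$

Under the stated conditions on $d$ and $n$, Lemma 9 covers every $i>k$.

(d) All $b_i$ lie in $[\Delta/4,3\Delta/4]$, so Lemma 9 again covers every $i>k$.

(c) Represent the Student cells as $x_i=(t_i,g_i)/b_i$, where $(t_i,g_i)$ is standard Gaussian and $\alpha b_i^2$ is an independent $\chi^2_\alpha$ variable. We may take the common label to be $-1$. The model $f(x)=\langle(0,\beta),x\rangle-1$ has $\ell_j(f)=(\langle\beta,g_j\rangle-b_j)^+/b_j$, so Lemma 9 again yields isolated cells.

For $r\le1$, the probability that an unordered $b_i$ is at most $r$ lies within constant factors of $r^\alpha$. After ordering, $b_k\ge c(d/n)^{1/\alpha}$. Since $n\ge d^{1+\alpha/2}$, at least $c\,d\,(d/\log n)^{\alpha/2}$ cells lie below the threshold of Lemma 9. Discarding the first $k$ removes at most half of them. ∎
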